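\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}

\title{Short Proofs of Bounds on Embeddings into Maximum Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum classes are the largest concept classes of a given VC dimension. Rubinstein, Rubinstein \& Bartlett stated two main theorems on embedding into them: a VC-$d$ class of deficiency $D$ embeds in a maximum class of dimension $d+D$, and some VC-$d$ classes embed in dimension $2d$ but in no lower dimension. We give short, self-contained proofs. The first theorem follows, in full generality, from a choice of monomial basis. We prove the second by a parity argument, for every even $d\ge2$ and in every $n$-cube with $n\ge 8d$. Its original statement also covers $2d+2<n<8d$ and takes the containing class to be a Hamming ball. We do not obtain these two refinements, and we show that the original proof is incorrect: its examples embed in dimension $d$. Our argument also produces VC-$2$ classes whose maximum embeddings require arbitrarily large dimension.
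\end{abstract}

\section{Introduction}

By Sauer's Lemma~\cite{VC71,Sh72,Sa72}, a class of VC dimension $d$ in the binary $n$-cube has no more concepts than a Hamming ball of radius $d$. The classes attaining this bound are called maximum, and the amount by which a class falls short of it is its deficiency.

Interest in embedding general classes into maximum ones comes from the Sample Compression conjecture~\cite{LW86,FW95}, which asks for compression schemes of size $O(d)$. A bound of $O(d^2\log^2 d)$ was recently announced by Cai \emph{et al.}~\cite{Cai26}. Floyd \& Warmuth~\cite{FW95} compressed maximum classes to size $d$. Since schemes pass to subclasses, embeddings of dimension $O(d)$ would settle the conjecture.

Rubinstein, Rubinstein \& Bartlett~\cite{RRB} name two main contributions to this question. The positive one is that dimension $d+D$ suffices, where $D$ is the deficiency. Their proof rests on lifting, a count of cubes by shifting, and a characterisation of maximum classes by iterated reductions. The negative one is that, for even $d$, the least possible dimension can be exactly $2d$. Chase \emph{et al.}~\cite{CCHMY} later found classes requiring dimension at least $2^d-1$. They bound the dual VC dimension of a maximum, or more generally extremal, class by using the contractibility of its cube complex and a Borsuk--Ulam theorem for maps into simplicial complexes. That bound needs at least $2^{4d}$ coordinates to force dimension $2d$, and cannot do so when $d=2$.

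We first reprove the positive theorem at full strength (Theorem~\ref{thm:deficiency}). We keep the plan of~\cite{RRB}, which is to project onto a maximum class and then restore the lost coordinates. The projection is now read off from a basis of monomials, and each coordinate is restored by an explicit formula.

We then prove the negative theorem for all even $d\ge2$ and all $n\ge8d$ (Theorem~\ref{thm:construction}). The lower bound uses two facts about a maximum class: its reductions are maximum, and if it contains the empty concept then every other concept has a neighbour below it. The rest is induction and counting modulo two, with no appeal to a theorem of topology. The same proof shows that no function of $d$ bounds the dimension required, even at $d=2$ (Theorem~\ref{thm:unbounded}). This answers Open Question~1 of~\cite{CCHMY}.

Theorem~\ref{thm:construction} is the negative result as announced in the abstract and conclusion of~\cite{RRB}. It falls short of the formal statement in~\cite[Sect.~6]{RRB} in two respects: that statement allows every $n>2d+2$, and it takes the containing $2d$-maximum class to be closed below for some origin, that is, a Hamming ball. We neither prove nor refute these refinements. The proof in~\cite{RRB} does not establish them, because each class constructed there lies in a ball of radius $d$ (Proposition~\ref{prop:majority}).

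Several ingredients are borrowed. Our examples iterate Danzer's power construction for abstract polytopes (see Duke \& Schulte~\cite{DS}). The gap we exploit, between comatching number and homological dimension, was exhibited in the setting of Helly theorems by Pohoata, Yang \& Zhang~\cite[Proposition~4.2]{PYZ}, to our knowledge with the same torus that appears below and its joins. Filling cycles rank by rank is the classical acyclic carrier argument, whose continuous form is used in~\cite{CCHMY}. The filling property itself parallels the criterion of Bayer, Peeva \& Sturmfels~\cite{BPS} for a complex to resolve a monomial ideal.

\myparagraph{Paper Organisation} Sect.~\ref{sec:background} proves the standard facts that we need, and Sect.~\ref{sec:deficiency} treats deficiency. Sect.~\ref{sec:height} gives a general lower bound for maximum embeddings, which Sect.~\ref{sec:examples} applies to our examples. Sect.~\ref{sec:majority} examines the examples of~\cite{RRB}, and Sect.~\ref{sec:conc} records what remains open.

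\section{Background and Definitions}\label{sec:background}

We identify the binary $n$-cube with the subsets of an $n$-element \emph{domain} $X$, whose elements are the \emph{coordinates}. A \emph{class} is a family $C$ of subsets of $X$, and its members are \emph{concepts}. We abbreviate $c\cup\{x\}$ to $c+x$ and $c\setminus\{x\}$ to $c-x$, and put $\Phi_k(n)=\sum_{i=0}^k\binom ni$.

\subsection{VC Dimension and Maximum Classes}

\begin{definition}
The \emph{projection} of $C$ onto $Y\subseteq X$ is the class $p_Y(C)=\{c\cap Y: c\in C\}$ with domain $Y$. If it contains every subset of $Y$, then $C$ \emph{shatters} $Y$. The largest size of a shattered set is $\VC(C)$, taken to be $-1$ for the empty class. A \emph{VC-$d$ class} is one with $\VC(C)=d$.
\end{definition}

We use Sauer's Lemma in the linear form due to Frankl \& Pach~\cite{FP83} and Smolensky~\cite{Sm97}. Write $c_x\in\{0,1\}$ for the indicator of $x\in c$.

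\begin{lemma}\label{lem:sauer}
If $\VC(C)\le d$, then the monomials $m_S(c)=\prod_{x\in S}c_x$ with $|S|\le d$ span the real functions on $C$. In particular $|C|\le\Phi_d(n)$.
\end{lemma}

\begin{proof}
The monomials of all degrees span. If $|S|>d$, some $T\subseteq S$ is missing from $p_S(C)$. Then $\prod_{x\in T}c_x\prod_{x\in S\setminus T}(c_x-1)$ vanishes on $C$, which expresses $m_S$ through monomials of lower degree.
\end{proof}

\begin{definition}
A class $M$ is \emph{$k$-maximum} if $\VC(M)\le k$ and $|M|=\Phi_k(n)$, and \emph{maximum} if this holds for some $k$. The \emph{deficiency} of a VC-$d$ class $C$ is $\Phi_d(n)-|C|$.
\end{definition}

For $0\le k\le n$ a $k$-maximum class has VC dimension exactly $k$, and any Hamming ball of radius $k$ is an example. For $k\ge n$ the only $k$-maximum class is the whole cube.

\subsection{Projections and Reductions}

The \emph{reduction} of $C$ along $x$ is the class $C^x=\{c\subseteq X-x: c\in C,\ c+x\in C\}$ with domain $X-x$. The next two lemmas are well known~\cite{W87,KW07}.

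\begin{lemma}\label{lem:welzl}
If $M$ is $k$-maximum with $k\ge0$, then its projections are $k$-maximum and its reductions are $(k-1)$-maximum.
\end{lemma}

\begin{proof}
We have $\VC(p_{X-x}(M))\le k$ and $\VC(M^x)\le k-1$, so
\[
\Phi_k(n)=|M|=|p_{X-x}(M)|+|M^x|\le\Phi_k(n-1)+\Phi_{k-1}(n-1)=\Phi_k(n).
\]
Both bounds are therefore attained. For other projections, delete one coordinate at a time.
\end{proof}

\begin{lemma}\label{lem:descent}
If a maximum class $M$ contains $\emptyset$ and a nonempty concept $F$, then $F-x\in M$ for some $x\in F$.
\end{lemma}

\begin{proof}
Let $G$ be maximal among the concepts of $M$ properly contained in $F$. Choose $x\in F\setminus G$, and let $p$ be the projection that deletes the other coordinates of $F\setminus G$. The classes $p(M^x)\subseteq p(M)^x$ have the same size by Lemma~\ref{lem:welzl}, so they are equal. The second contains $G$, because $p(G)=G$ and $p(F)=G+x$. Hence some $G'\in M^x$ satisfies $G\subseteq G'\subseteq F-x$. Now $G'+x\in M$, so $G'+x=F$ by maximality of $G$.
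\end{proof}

\section{Deficiency and Embedding into Maximum Classes}\label{sec:deficiency}

This section proves the positive theorem of~\cite[Sect.~5]{RRB}.

\begin{theorem}\label{thm:deficiency}
Every nonempty VC-$d$ class $C$ of deficiency $D$ in the $n$-cube is contained in a $(d+D)$-maximum class in the same cube.
\end{theorem}

We first show that restoring one coordinate costs at most one dimension.

\begin{proposition}\label{prop:extend}
Let $k\ge0$ and $x\in X$. If $p_{X-x}(C)$ is contained in a $k$-maximum class $M$ on $X-x$, then $C$ is contained in a $(k+1)$-maximum class on $X$. In particular, every $k$-maximum class is contained in a $(k+1)$-maximum class.
\end{proposition}

\begin{proof}
The second assertion is trivial on the empty domain, and on any other domain it follows from the first by Lemma~\ref{lem:welzl}. So by induction on $n$ we may enlarge $M$ to a $(k+1)$-maximum class $M^+$ on $X-x$. Put
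\[
C^\star=M^+\cup\{c+x: c\in M\}.
\]
This class contains $C$ and has $\Phi_{k+1}(n-1)+\Phi_k(n-1)=\Phi_{k+1}(n)$ concepts. Suppose it shatters $S$. If $x\notin S$ then $M^+$ shatters $S$, and if $x\in S$ then $M$ shatters $S-x$. In both cases $|S|\le k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficiency}]
From the $\Phi_d(n)$ monomials of Lemma~\ref{lem:sauer}, select a basis for the functions on $C$ that includes the constant $1$. Exactly $D$ monomials are left out, and none is constant. Pick one coordinate from each, and let $Y$ be the set of coordinates never picked, so that $|X\setminus Y|\le D$.

Every $m_S$ with $S\subseteq Y$ and $|S|\le d$ belongs to the basis. These $\Phi_d(|Y|)$ independent functions depend only on $c\cap Y$. Therefore $|p_Y(C)|\ge\Phi_d(|Y|)$, and $p_Y(C)$ is $d$-maximum. Restoring the picked coordinates one at a time by Proposition~\ref{prop:extend} embeds $C$ in a $(d+|X\setminus Y|)$-maximum class. The same proposition enlarges this to a $(d+D)$-maximum class.
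\end{proof}

\section{Bounding the Dimension of an Embedding from Below}\label{sec:height}

Our lower bound applies to classes that resemble the family of faces of a polytope.

\begin{definition}\label{def:diamond}
A \emph{diamond class} is an intersection-closed class $C$ containing $\emptyset$, together with an integer \emph{rank} function $r$ that is strictly increasing under inclusion, such that:
\begin{enumerate}
\item[(a)] $r(\emptyset)=0$, and every concept of rank $1$ is a singleton;
\item[(b)] every nonempty $G\in C$ has a \emph{facet}, meaning a concept $H\subset G$ of rank $r(G)-1$;
\item[(c)] if $K\subset G$ are concepts whose ranks differ by $2$, then exactly two concepts lie strictly between them.
\end{enumerate}
We write $H\prec G$ when $H$ is a facet of $G$. The \emph{height} of $C$ is its largest rank.
\end{definition}

\begin{theorem}\label{thm:height}
A maximum class that contains a diamond class of height $h$ has VC dimension at least $h$.
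\end{theorem}

The proof counts cubes at the origin modulo two. A \emph{$j$-chain} is a formal sum, modulo $2$, of symbols $[\sigma]$ with $\sigma\subseteq X$ and $|\sigma|=j$. The sets that occur are its \emph{members}, and the chain is \emph{in $F$} if they are all subsets of $F$. The \emph{boundary} is the linear map with $\partial[\sigma]=\sum_{x\in\sigma}[\sigma-x]$. Thus $\partial[\{x\}]=[\emptyset]\ne0$, $\partial[\emptyset]=0$ and $\partial\partial=0$. A \emph{cycle} is a chain with zero boundary. If no member of $a$ contains $x$, we write $xa$ for the result of adding $x$ to every member, so that
\[
\partial(xa)=a+x\,\partial a.
\]
Finally, an \emph{$M$-chain} is a chain such that all subsets of its members belong to $M$. Note that $xa$ is an $M$-chain exactly when $a$ is an $M^x$-chain, and that $M^x$-chains are $M$-chains.

\begin{lemma}\label{lem:fill}
Let $F$ be a nonempty concept of a maximum class $M$. Every $M$-chain $z$ in $F$ that is a cycle is the boundary of an $M$-chain in $F$.
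\end{lemma}

\begin{proof}
We induct on $|F|$, for all maximum classes at once. Assume $z\ne0$, so that $\emptyset\in M$. If $F=\{x\}$ then $z=[\emptyset]=\partial[\{x\}]$.

Otherwise Lemma~\ref{lem:descent} gives $x\in F$ such that $F-x$ is a nonempty concept of both $M$ and $M^x$, and $M^x$ is maximum by Lemma~\ref{lem:welzl}. Write $z=xa+b$ with $a,b$ in $F-x$. The terms of $\partial z$ containing $x$ show that $\partial a=0$. By induction $a=\partial a'$ for an $M^x$-chain $a'$ in $F-x$. The cycle $z+\partial(xa')=a'+b$ is then an $M$-chain in $F-x$. By induction again it equals $\partial b'$ for an $M$-chain $b'$ in $F-x$. Hence $z=\partial(xa'+b')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Let $C$ be the diamond class and $M\supseteq C$ the maximum class. Since $M$ shatters every member of an $M$-chain, it suffices to find a nonzero $M$-chain of $h$-element sets.

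\myparagraph{Filling the Concepts} For each $G\in C$, in order of rank, we choose an $M$-chain $z_G$ in $G$ whose members have size $r(G)$, such that
\begin{equation}\label{eq:boundary}
z_\emptyset=[\emptyset],\qquad \partial z_G=\sum_{H\prec G}z_H .
\end{equation}
The sum on the right has boundary $\sum_{H\prec G}\sum_{K\prec H}z_K$, which vanishes because each $K$ occurs twice, by~(c). So Lemma~\ref{lem:fill} supplies $z_G$.

\myparagraph{Ruling Out Cancellation} Say that a set \emph{spans} $G$ if $G$ is the smallest concept of $C$ containing it. We claim that for nonempty $G\in C$, every $r(G)$-chain $y$ in $G$ with $\partial y=\partial z_G$ has a member spanning $G$. Taking $y=z_G$ with $r(G)=h$ then finishes the proof.

If $r(G)=1$ then $G$ is a singleton and $y=[G]$. Otherwise fix a facet $H$ of $G$ and write $y=y_0+y_1$, where $y_0$ collects the members contained in $H$. By~\eqref{eq:boundary},
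\[
\partial y_1=(z_H+\partial y_0)+\sum_{H'\prec G,\ H'\ne H}z_{H'} .
\]
The chain in parentheses is in $H$ and has boundary $\partial z_H$. By induction on rank, it has a member $\sigma$ spanning $H$. No other facet $H'$ contains $\sigma$, since it would contain $H$, which has the same rank. So $\sigma$ is a member of $\partial y_1$, and lies in some member $\tau$ of $y_1$. As $\tau\not\subseteq H$, the smallest concept containing $\tau$ properly contains $H$. It is also contained in $G$, so it equals $G$.
\end{proof}

\section{An Application to Inembeddability}\label{sec:examples}

We now build diamond classes of large height and small VC dimension, and deduce the following two results.

\begin{theorem}\label{thm:construction}
For every even $d\ge2$ and every $n\ge 8d$, the $n$-cube contains a VC-$d$ class that is contained in a maximum class of VC dimension $2d$, but in no maximum class of VC dimension at most $2d-1$.
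\end{theorem}

\begin{theorem}\label{thm:unbounded}
For every $h\ge2$ there is an intersection-closed VC-$2$ class that is contained in no maximum class of VC dimension less than $h$.
\end{theorem}

Both come from Danzer's construction~\cite{DS}, which takes the vertices of a cube as the coordinates of a new class.

\begin{definition}
Let $C$ be a class on $X$. Its \emph{power} $P(C)$ is the class on the domain $\{0,1\}^X$ whose concepts are $\emptyset$ and the subcubes
\[
Q(v,S)=\{w\in\{0,1\}^X: w\text{ agrees with }v\text{ outside }S\},\qquad v\in\{0,1\}^X,\ S\in C.
\]
\end{definition}

A \emph{$3$-comatching} consists of coordinates $x_1,x_2,x_3$ and concepts $S_1,S_2,S_3$ with $x_i\in S_j$ exactly when $i\ne j$. A class without one has VC dimension at most $2$.

\begin{lemma}\label{lem:power}
If $C$ is a diamond class of height $h$ with no $3$-comatching, then $P(C)$ is a diamond class of height $h+1$ with no $3$-comatching.
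\end{lemma}

\begin{proof}
Give $\emptyset$ rank $0$ and $Q(v,S)$ rank $r(S)+1$. For each $v$, the map $S\mapsto Q(v,S)$ is a bijection from $C$ onto the concepts containing $v$, and it preserves inclusions and intersections. So $P(C)$ is intersection-closed, and it inherits every requirement of Definition~\ref{def:diamond} that does not involve the empty concept. The remaining requirements hold because its concepts of rank $1$ are the single vertices, and those of rank $2$ are edges, which have two vertices.

Suppose that vertices $v_1,v_2,v_3$ and subcubes $Q_1,Q_2,Q_3$ form a $3$-comatching, and let $S_i\in C$ be the set of directions of $Q_i$. Since $Q_i$ omits $v_i$ and contains the other two vertices, there is $x_i\notin S_i$ at which $v_i$ differs from both of them. For $j\ne i$, the subcube $Q_j$ contains $v_i$ and one of those two, so $x_i\in S_j$. This is a $3$-comatching in $C$, a contradiction.
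\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Start with $C_0=\{\emptyset\}$ on the empty domain and put $C_{h+1}=P(C_h)$. By Lemma~\ref{lem:power}, $C_h$ is a diamond class of height $h$ with $\VC(C_h)\le2$. For $h\ge2$ it shatters the two vertices of any concept of rank $2$. Now apply Theorem~\ref{thm:height}.
\end{proof}

The domains of $C_1,C_2,C_3,C_4$ have sizes $1,2,4,16$. The class $C_3$ consists of the ten faces of a square, including the empty face and the square itself. The class $C_4$ consists of the vertices, edges and squares of the $4\times4$ grid on the torus, together with $\emptyset$ and the whole domain.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Write $e(C)$ for the least VC dimension of a maximum class in the $n$-cube containing $C$.

\myparagraph{Inembeddability below Dimension $2d$} Place $d/2$ copies of $C_4$ on disjoint sets of $16$ coordinates, and let $C$ consist of all unions of one concept from each copy. A set is shattered exactly when it is a union of sets shattered by the copies, so $\VC(C)=d$.

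Adding the ranks of the parts makes $C$ a diamond class of height $4\cdot d/2=2d$. Only~(c) needs comment. A rank difference of $2$ arises either within one copy, or as a difference of $1$ in each of two copies. Both cases give exactly two intermediate concepts. Hence $e(C)\ge2d$ by Theorem~\ref{thm:height}.

\myparagraph{Embedding in Dimension $2d$} Fix a $d$-set $S$ shattered by $C$. Set the coordinates outside $S$ to zero in all concepts, one coordinate at a time. This gives a sequence of VC-$d$ classes in the $n$-cube. The last consists of the subsets of $S$, and lies in a ball of radius $d<2d$. Let $C'$ be the last class in the sequence with $e(C')\ge2d$, and let $C''$ be its successor. The two have the same projection once one coordinate is deleted. So Lemma~\ref{lem:welzl} and Proposition~\ref{prop:extend} give $e(C')\le e(C'')+1\le2d$, and $C'$ is the required class.
\end{proof}

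\begin{remark}
A class is \emph{extremal}, or ample, if it has as many concepts as shattered sets. Reductions of extremal classes are extremal, and any two concepts of an extremal class are joined within the class by a shortest path of the cube~\cite{BCDK}. The second fact gives Lemma~\ref{lem:descent} for extremal classes, and Sect.~\ref{sec:height} uses nothing else. So the lower bounds in Theorems~\ref{thm:height}--\ref{thm:unbounded} hold for extremal embeddings too. In particular, $C_{23}$ is a counterexample to the assertion in~\cite{RR22} that every intersection-closed VC-$d$ class embeds in an extremal class of dimension at most $11d$.
\end{remark}

\section{The Majority Classes}\label{sec:majority}

We finally explain why new examples were needed. For even $d\ge2$ and $n>2d+2$, the construction of~\cite[Sect.~6]{RRB} splits $X$ into nearly equal parts $A$ and $B$, so that $|A|,|B|\ge d+1$. A concept is excluded if it is identically zero on some $(d+1)$-set with a majority in $A$, or identically one on some $(d+1)$-set with a majority in $B$. We call the class of remaining concepts the \emph{majority class}.

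\begin{proposition}\label{prop:majority}
The majority class is contained in a $d$-maximum class.
\end{proposition}

\begin{proof}
Suppose a concept $c$ of the class has more than $d/2$ zeros in $A$. To escape exclusion it must have fewer than $d/2$ zeros in $B$, and hence more than $d/2$ ones in $B$. Since $n>2d$, one of the two symbols occurs at least $d+1$ times in $c$. If that symbol is zero, we can choose $d+1$ occurrences with a majority in $A$. If it is one, we can choose them with a majority in $B$. Either way $c$ is excluded, a contradiction.

So every concept of the class has at most $d/2$ zeros in $A$ and, by symmetry, at most $d/2$ ones in $B$. The class therefore lies in the Hamming ball of radius $d$ about the concept $A$.
\end{proof}

The argument of~\cite{RRB} fails where it assumes, of the $2d$ fixed coordinates of a subcube, that at least $d+1$ carry the same symbol. They may carry $d$ zeros and $d$ ones.

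\section{Conclusion}\label{sec:conc}

The upper bound $d+D$ follows from a monomial basis and a one-coordinate extension. The lower bound $2d$ follows from filling cycles modulo two, applied to products of a class on $16$ coordinates. Further powers of that class show that VC dimension alone places no bound on the dimension of a maximum embedding.

It remains open whether Theorem~\ref{thm:construction} holds throughout the range $2d+2<n<8d$, and whether its containing class can be a Hamming ball. Also, the domain of $C_h$ grows like a tower of twos, so Theorem~\ref{thm:unbounded} forces only a dimension of order $\log^* n$ for VC-$2$ classes in the $n$-cube. We do not know the true rate of growth.

\end{document}
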